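# Joint Beamforming and Power Splitting for Multi-User MISO SWIPT: Power Minimization Has No Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study total power minimization in a single-cell MISO downlink with simultaneous wireless information and power transfer (SWIPT). Channels are known, and each power splitting receiver has positive noise powers and positive SINR and energy targets. The semidefinite relaxation of this problem is known to be tight. We prove that the nonconvex problem itself has no spurious local minima: every local minimum, and every second-order Karush–Kuhn–Tucker (KKT) point, is globally optimal. First-order KKT points can be suboptimal. We give a condition on the receiver parameters that excludes such points for all channels. It is also necessary for this when there are at least as many antennas as users. If all SINR targets are at least γ > 1, every KKT point uses at most ((γ+1)/(γ−1))² times the optimal power, and this factor is sharp over all system sizes. Finally, we give a sequential second-order cone algorithm that converges to the global optimum from any feasible point, at an instance-dependent linear rate.**

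***Index Terms*—SWIPT, beamforming, power splitting, KKT points, global optimality.**

## I. Introduction

A receiver with a power splitter can decode one part of a radio signal and charge its battery with the rest. Interference then harms decoding but supplies energy. For this reason, the phase rotation that makes conventional downlink beamforming convex [1] does not in general convexify the design of a SWIPT system.

Work on this problem has mainly used semidefinite relaxation (SDR). Shi, Xu and Li [2] give two sufficient conditions for tightness: two transmit antennas, or an inequality on the parameters of each user. They conjecture that no condition is needed, and Shi, Liu, Xu and Zhang [3, Prop. 4.1] prove this conjecture. The relaxation is studied for interference channels in [4] and with exposure constraints in [5]. More recently, [6] shows that $K$ beams suffice for $K$ SINR-constrained users when a sensing metric depends on at most $2K$ quadratic terms.

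These results concern global optima, and do not say what a local method will find. For related harvested-energy problems, [7] observes numerically that a path-following method attains the global optimum. The general guarantees for factored semidefinite programs [8], [9] require sufficiently wide factors and, usually, generic data. They do not cover the present problem, which has $2K$ constraints and factors of width one.

In this paper, we strengthen the tightness results of [2], [3] to statements about the unrelaxed problem.

- Every local minimum and every second-order KKT point is globally optimal (Proposition 1). Tightness is a consequence.
- All first-order KKT points are optimal under either of two explicit conditions (Propositions 2 and 3). With at least as many antennas as users, the first is necessary and sufficient for this to hold on all channels. The second is the best possible condition in terms of the SINR targets and channel rank alone.
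- For a common SINR target, we find the exact worst-case power loss of a KKT point over all instances. It is finite precisely when the target exceeds 0 dB (Proposition 4).
- Successive convex approximation with an added reflection step converges globally, and eventually linearly (Proposition 5).

The main observation is that, at a suboptimal KKT point, the beams can be mixed unitarily so that no SINR falls and some SINR rises. Such mixing changes neither the transmitted nor the harvested power.

Section II states the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

*Notations:* $\mathbf I$ is the identity matrix, $(\cdot)^H$ is the conjugate transpose, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A Hermitian matrix $T$ has $n_+(T)$ positive and $n_-(T)$ negative eigenvalues. All projectors are orthogonal.

## II. System Model and Problem Formulation

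A base station with $N_t$ antennas sends independent unit-power symbols to $K$ single-antenna users. The beamformers are $V=[v_1,\dots,v_K]$ and the channels are $H=[h_1,\dots,h_K]$. Put $r=\operatorname{Rank}(H)$ and $A=H^HV=(a_{kj})$. The signal and interference powers at user $k$ are
$$S_k=|a_{kk}|^2,\qquad I_k=\sum_{j\ne k}|a_{kj}|^2 .$$

User $k$ has antenna noise power $\sigma_k^2$. It passes a fraction $\rho_k$ of its received power to a decoder, which adds noise of power $\delta_k^2$. Its SINR, $\rho_kS_k/(\rho_kI_k+\rho_k\sigma_k^2+\delta_k^2)$, must reach $\gamma_k$. Its harvester input, $(1-\rho_k)(S_k+I_k+\sigma_k^2)$, must reach $e_k^2$. The problem of [2], [3] is thus
$$
\begin{aligned}
\min_{V,\ \rho\in(0,1)^K}\ &\|V\|^2\\
\text{s.t. }\ &f_k\triangleq \frac{S_k}{\gamma_k}-I_k-\sigma_k^2-\frac{\delta_k^2}{\rho_k}\ge0,\\
&g_k\triangleq S_k+I_k+\sigma_k^2-\frac{e_k^2}{1-\rho_k}\ge0,\quad k=1,\dots,K .
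\end{aligned}\tag{1}
$$
Its SDR replaces each $v_kv_k^H$ by a matrix $X_k\succeq0$.

Throughout, $\gamma_k,\sigma_k,\delta_k,e_k>0$ and (1) is feasible. A bound on the power keeps feasible $\rho_k$ away from $0$ and $1$. Hence the sublevel sets are compact, and the optimal value $P^*$ is attained.

## III. Global Optimality Without Relaxation

### A. KKT Points and Their Index

For multipliers $\lambda_k,\mu_k\ge0$, define $\nu_k=(1+1/\gamma_k)\lambda_k$ and
$$B=\mathbf I+\sum_j(\lambda_j-\mu_j)h_jh_j^H,\qquad Y_k=B-\nu_kh_kh_k^H,$$
$$\psi_k(t)=\frac{\lambda_k\delta_k^2}{t}+\frac{\mu_ke_k^2}{1-t}+(\lambda_k-\mu_k)\sigma_k^2 .$$
The Lagrange function of (1) is
$$L=\|V\|^2-\sum_k(\lambda_kf_k+\mu_kg_k)=\sum_k\big(v_k^HY_kv_k+\psi_k(\rho_k)\big).\tag{2}$$

A *KKT point* is a feasible pair $(V,\rho)$, together with multipliers, such that $\lambda_kf_k=\mu_kg_k=0$, $Y_kv_k=0$ and $\psi_k'(\rho_k)=0$ for all $k$. With $D=\operatorname{diag}(\nu_ka_{kk})$, the last two conditions read
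$$BV=HD,\qquad \frac{\lambda_k\delta_k^2}{\rho_k^2}=\frac{\mu_ke_k^2}{(1-\rho_k)^2}.\tag{3}$$
The point is *second-order* if the Hessian of $L$ is positive semidefinite on the directions along which all $f_k$ and $g_k$ have zero derivative. We call $m=n_-(B)$ its *index*. By (3),
$$M\triangleq V^HBV=D^HA .\tag{4}$$

We also use the standard inner approximation [10] of (1) at a matrix $W=[w_1,\dots,w_K]$:
$$
\begin{aligned}
\Phi(W)\triangleq\min_{V,\ \rho\in(0,1)^K}\ &\|V\|^2\\
\text{s.t. }\ &f_k\ge|h_k^H(v_k-w_k)|^2/\gamma_k,\\
&g_k\ge\|h_k^H(V-W)\|^2,\quad k=1,\dots,K .
\end{aligned}\tag{5}
$$
The right-hand sides cancel the quadratic terms responsible for nonconvexity, so (5) can be written as a second-order cone program (SOCP). Its feasible points are feasible for (1). We set $\Phi(W)=\infty$ if it has none.

*Lemma 1:* Let $(W,\rho)$ be feasible for (1). Then (5) is strictly feasible and $\Phi$ is upper semicontinuous at $W$. Moreover $\Phi(W)\le\|W\|^2$, with equality if and only if $(W,\rho)$ is a KKT point. Every local minimum of (1) is a KKT point.

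*Proof:* Moving from $W$ to $(1+t)W$ increases the two slacks in (5) by $2t(S_k/\gamma_k-I_k)+O(t^2)$ and $2t(S_k+I_k)$. Both are positive for small $t>0$. By convexity, strictly feasible points approach the optimal value. Each of them stays feasible under small changes of $W$, which gives upper semicontinuity.

The pair $(W,\rho)$ is feasible for (5), and the constraints of (1) and (5) agree there to first order. Their KKT conditions therefore coincide at this pair, and for (5) they characterize optimality. Finally, a local minimum $(W,\rho)$ of (1) is a local, hence global, minimum of (5). ■

The nonsingularity argument in the next lemma, and the certificate in Lemma 3, adapt the dual analysis of [2], [3]. Here we do not assume $Y_k\succeq0$.

*Lemma 2:* At a KKT point, $B$ is nonsingular, all multipliers are positive, and $f_k=g_k=0$ for all $k$. Moreover, $n_-(M)=m$ and $n_+(M)=r-m$.

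*Proof:* By (3), $\lambda_k=0$ if and only if $\mu_k=0$. Suppose $Bx=0$. Then $0=x^HBv_k=\nu_ka_{kk}x^Hh_k$, and $a_{kk}\ne0$ by feasibility. So $h_k^Hx=0$ whenever $\lambda_k>0$, which gives $x=Bx=0$.

If $\lambda_k=0$, then $Bv_k=0$, which is impossible since $v_k\neq0$. All multipliers are thus positive, and all constraints are active.

The matrix $B$ maps the range of $H$ onto itself and is the identity on its orthogonal complement. Hence $V=B^{-1}HD$ has the same range as $H$. Sylvester's law of inertia gives the last claim. ■

*Lemma 3:* A KKT point $(V^*,\rho^*)$ of index zero solves (1), and $X_k=v_k^*v_k^{*H}$ with $\rho^*$ solves the SDR. There is a constant $C$ such that every feasible $(V,\rho)$ of power $P^*+\varepsilon$, $\varepsilon\le1$, satisfies
$$\|V-V^*\|+\|\rho-\rho^*\|\le C\sqrt\varepsilon\tag{6}$$
after the phases of the columns of $V^*$ are suitably chosen.

*Proof:* Here $B\succ0$. Thus $Y_k$ is positive definite on $h_k^\perp$, and it annihilates $v_k^*\notin h_k^\perp$. So $Y_k\succeq0$, with null space spanned by $v_k^*$. Also, $\psi_k$ is strongly convex with minimizer $\rho_k^*$. For feasible $(V,\rho)$, (2) gives
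$$\|V\|^2-\|V^*\|^2=\sum_k\Big(v_k^HY_kv_k+[\psi_k(\rho_k)-\psi_k(\rho_k^*)]+\lambda_kf_k+\mu_kg_k\Big).$$
Every term is nonnegative. The same identity holds for the SDR, with $\operatorname{Tr}(Y_kX_k)$ as the first term. This proves both optimality claims.

If the sum is $\varepsilon$, then $\rho_k=\rho_k^*+O(\sqrt\varepsilon)$, $f_k=O(\varepsilon)$, and $v_k=\tau_kv_k^*+O(\sqrt\varepsilon)$ with bounded scalars $\tau_k$. Subtracting $f_k(V^*,\rho^*)=0$ from $f_k(V,\rho)$ yields
$$(|\tau_k|^2-1)\frac{S_k^*}{\gamma_k}-\sum_{j\ne k}(|\tau_j|^2-1)|a_{kj}^*|^2=O(\sqrt\varepsilon).$$
This system is strictly diagonally dominant, since $S_k^*/\gamma_k>I_k^*$. Hence $|\tau_k|=1+O(\sqrt\varepsilon)$, and (6) follows. ■

The next lemma is the mixing step. Its mechanism is familiar from the orthogonal Procrustes problem: reversing a negative eigenvalue raises the diagonal of a Hermitian matrix.

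*Lemma 4:* At a KKT point of positive index, let $My=-\kappa y$ with $\kappa>0$ and $\|y\|=1$. Put
$$V(\theta)=V\big(\mathbf I+(\mathrm e^{\mathrm i\theta}-1)yy^H\big).$$
For $0<|\theta|\le\pi$, the pair $(V(\theta),\rho)$ is feasible, has power $\|V\|^2$, and is not a KKT point.

*Proof:* The factor multiplying $V$ is unitary, so it preserves $\|V\|^2$ and each $S_k+I_k=\|h_k^HV\|^2$. Multiply (4) on the right by this factor and take diagonal entries:
$$\nu_k\overline{a_{kk}}\;h_k^Hv_k(\theta)=\nu_k|a_{kk}|^2+\kappa(1-\mathrm e^{\mathrm i\theta})|y_k|^2 .$$
Taking real parts shows $|h_k^Hv_k(\theta)|\ge|a_{kk}|$, strictly when $y_k\ne0$. Thus every $g_k$ is unchanged, no $f_k$ decreases, and some $f_k$ becomes positive. By Lemma 2, the new pair is not a KKT point. ■

### B. When Is a KKT Point Optimal?

*Proposition 1:* For a KKT point of (1), the following are equivalent:

(a) it is a global minimum;

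(b) it is a local minimum;

(c) it is second-order;

(d) its index is zero.

Consequently, every local minimum of (1) is global, and the minimum is unique up to the phases of the beamformers.

*Proof:* Lemma 3 and its proof show that (d) implies (a) and (c). Clearly (a) implies (b). It remains to show that (b) and (c) fail when the index is positive. In that case Lemma 2 supplies the vector $y$ of Lemma 4.

If $(V,\rho)$ were a local minimum, then $(V(\theta),\rho)$ would be one for small $\theta\neq0$, since it is nearby and has equal power. This contradicts Lemmas 1 and 4.

Next, let $\Delta=V'(0)=\mathrm iVyy^H$, with columns $\Delta_k$, and keep $\rho$ fixed. Along $V(\theta)$, all $f_k$ and $g_k$ are nonnegative and vanish at $\theta=0$. Their derivatives in the direction $\Delta$ are therefore zero. The second derivative of $L$ in this direction is
$$2\sum_k\Delta_k^HY_k\Delta_k\le2\operatorname{Tr}(\Delta^HB\Delta)=-2\kappa<0,$$
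so (c) fails. The final claims follow from Lemma 1 and from (6) with $\varepsilon=0$. ■

Applying Proposition 1 and Lemma 3 to a global minimum recovers the tightness theorem of [3].

We now determine when first-order conditions alone suffice. By Lemma 2 and (3), the ratio $t=\rho_k$ at a KKT point determines $S_k$, $I_k$ and $\lambda_k/\mu_k$. They equal, respectively,
$$\hat S_k(t)=\frac{\gamma_k}{1+\gamma_k}\Big(\frac{e_k^2}{1-t}+\frac{\delta_k^2}{t}\Big),$$
$$\hat I_k(t)=\frac1{1+\gamma_k}\Big(\frac{e_k^2}{1-t}-\frac{\gamma_k\delta_k^2}{t}\Big)-\sigma_k^2,\qquad \ell_k(t)=\frac{e_k^2t^2}{\delta_k^2(1-t)^2}.$$
Let $\mathcal R_k$ be the set of $t\in(0,1)$ with $\hat I_k(t)\ge0$ and $\ell_k(t)\le1$. Since $\hat I_k$ increases from $-\infty$, this set is either empty or a compact interval with right endpoint $\delta_k/(\delta_k+e_k)$. Define
$$q_k=\frac{(1-\ell_k)^2\hat I_k}{(1-\ell_k)^2\hat I_k+(1+\ell_k/\gamma_k)^2\hat S_k},\qquad \omega_k=\max_{t\in\mathcal R_k}q_k(t),\qquad \Omega=\sum_k\omega_k,\tag{7}$$
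with $\omega_k=0$ if $\mathcal R_k$ is empty. The number $\omega_k$ depends only on the four parameters of user $k$. Since $\hat S_k>\gamma_k\hat I_k$, we have $0\le\omega_k<1/(1+\gamma_k)$.

We need two matrix facts. By Horn's theorem [11], any numbers in $[0,1]$ with integer sum $n$ form the diagonal of a projector of rank $n$. The other fact is as follows.

*Lemma 5:* If a Hermitian matrix $T$ has positive diagonal and a negative eigenvalue, then
$$n_+(T)>\sum_k T_{kk}^2/(T^2)_{kk}.$$

*Proof:* Let $\Pi$ project onto the span of the eigenvectors with positive eigenvalues. Then $\Pi T-T$ is positive semidefinite and nonzero. By Cauchy–Schwarz,
$$0<T_{kk}\le(\Pi T)_{kk}\le\sqrt{\Pi_{kk}(T^2)_{kk}},$$
and the middle inequality is strict for some $k$. Square, divide by $(T^2)_{kk}$, and sum. ■

*Proposition 2:* Fix the parameters $\gamma_k,\sigma_k,\delta_k,e_k$.

(a) For any channel, a suboptimal KKT point has index $1\le m<\Omega$.

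(b) If $N_t\ge K$, every integer $1\le m<\Omega$ is the index of a KKT point for some channel of rank $K$.

In particular, for $N_t\ge K$, all KKT points are globally optimal on all channels if and only if $\Omega\le1$.

*Proof:* (a) Proposition 1 gives $m\ge1$, so $J=\{k:\mu_k>\lambda_k\}$ is nonempty. Put $u_k=\mu_k-\lambda_k$ and $U=\operatorname{diag}(u_k)_{k\in J}$, and let subscripts $J$ denote restriction to these users. Consider
$$\begin{bmatrix}B&H_J\\H_J^H&-U^{-1}\end{bmatrix}.$$
Eliminating the lower right block leaves $B+H_JUH_J^H\succ0$, so this matrix has exactly $N_t$ positive eigenvalues. Eliminating $B$ instead shows that $U^{-1}+H_J^HB^{-1}H_J$ has exactly $m$ negative eigenvalues. The same holds for the congruent matrix
$$T=D_J^H(U^{-1}+H_J^HB^{-1}H_J)D_J=D_J^HU^{-1}(D_J+UA_{JJ}).\tag{8}$$

Row $k$ of $D_J+UA_{JJ}$ has diagonal entry $(\nu_k+u_k)a_{kk}$ and off-diagonal entries $u_ka_{kj}$. Here $\nu_k+u_k=\mu_k(1+\ell_k/\gamma_k)$ and $u_k=\mu_k(1-\ell_k)$, with $\ell_k$ evaluated at $\rho_k\in\mathcal R_k$. Therefore $T_{kk}>0$ and
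$$\frac{T_{kk}^2}{(T^2)_{kk}}\ge\frac{(\nu_k+u_k)^2S_k}{(\nu_k+u_k)^2S_k+u_k^2I_k}=1-q_k(\rho_k)\ge1-\omega_k.$$
Lemma 5 gives $|J|-m\ge n_+(T)>|J|-\Omega$.

(b) A user with $\omega_k=0$ can be given an antenna of its own and its single-user optimum. This changes neither $\Omega$ nor the index. Surplus antennas can be given zero channel gains. So assume $N_t=K$ and all $\omega_k>0$.

Choose a projector $\Pi$ of rank $m$ with $\Pi_{kk}=m\omega_k/\Omega$, and put $T=\mathbf I-(1+\eta)\Pi$. As $\eta\downarrow0$, the quantity $1-T_{kk}^2/(T^2)_{kk}$ tends to $\Pi_{kk}\in(0,\omega_k)$. Fix $\eta>0$ so small that this quantity lies in $(0,\omega_k)$ and $T_{kk}>0$ for all $k$. Since $q_k$ is continuous and vanishes at the right endpoint of $\mathcal R_k$, we can choose $\rho_k\in\mathcal R_k$ with $\ell_k(\rho_k)<1$ and
$$q_k(\rho_k)=1-T_{kk}^2/(T^2)_{kk}.\tag{9}$$

Set $S_k=\hat S_k(\rho_k)$ and $\lambda_k=\ell_k(\rho_k)\mu_k$. Choose $\mu_k>0$ so that
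$$\nu_kS_k(\nu_k+u_k)/u_k=T_{kk}.$$
This is possible because the left side is a positive multiple of $\mu_k$. Define
$$D=\operatorname{diag}(\nu_k\sqrt{S_k}),\quad \Lambda=D^2U^{-1},\quad A=D^{-1}(T-\Lambda),\quad F=D+UA=UD^{-1}T.$$
Then $a_{kk}=\sqrt{S_k}$. The rows of $F$ are multiples of those of $T$, so (7) and (9) give $\sum_{j\ne k}|a_{kj}|^2=\hat I_k(\rho_k)$.

Since $0<\Lambda_{kk}<T_{kk}<1$, we have $T^{-1}\preceq\mathbf I\prec\Lambda^{-1}$. Hence
$$AF^{-1}=D^{-1}\Lambda(\Lambda^{-1}-T^{-1})\Lambda D^{-1}\succ0 .$$
Take $H=(AF^{-1})^{1/2}$ and $V=HF$. Then $H^HV=A$, all constraints are active, and $BV=H(F-UA)=HD$. The second equation in (3) holds by the choice of $\lambda_k$. This is a KKT point whose matrix (8) is $T$, so its index is $m$. ■

*Remark 1:* We have $\omega_k=0$ exactly when $\hat I_k(\delta_k/(\delta_k+e_k))\le0$, that is, when
$$\delta_ke_k(\gamma_k-1)+\gamma_k(\delta_k^2+\sigma_k^2)-(e_k^2-\sigma_k^2)\ge0 .$$
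This is condition (11) of [2] without the factor 2 in its first term. That factor comes from a missing $1/2$ in the derivative of the square root in [2, eq. (13)]. The corrected condition of [2] is thus the case $\Omega=0$ of Proposition 2.

Our second criterion uses $\Gamma=\sum_k\gamma_k/(1+\gamma_k)$, the load that also appears in the feasibility analysis of [3, Sec. III]. The following construction will show that it is sharp.

*Lemma 6:* Let $A$ be Hermitian with positive diagonal and $S_k>\gamma_kI_k$ for all $k$. Let $u>0$ be such that every negative eigenvalue of $A$ is below $-1/u$. Then $G=A(\mathbf I+uA)^{-1}\succeq0$. For any $H$ with $H^HH=G$, there are positive parameters $\sigma_k,\delta_k,e_k$ for which (1) has a KKT point with $H^HV=M=A$.

*Proof:* The eigenvalues of $G$ are $x/(1+ux)\ge0$, where $x$ runs over those of $A$. Set $V=H(\mathbf I+uA)$, $\nu_k=1/a_{kk}$ and $\mu_k=\lambda_k+u$. Then $H^HV=A$, $D=\mathbf I$ and $BV=V-uHA=H$.

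Choose $\sigma_k>0$ so that $b_k=S_k/\gamma_k-I_k-\sigma_k^2>0$, and let $c_k=S_k+I_k+\sigma_k^2$. The choices
$$\rho_k=\frac{\lambda_kb_k}{\lambda_kb_k+\mu_kc_k},\qquad\delta_k^2=\rho_kb_k,\qquad e_k^2=(1-\rho_k)c_k$$
give $f_k=g_k=0$ and (3). ■

Taking $\sigma_k$ small also meets the requirement $e_k\ge\sigma_k$ imposed in [2].

*Proposition 3:* A suboptimal KKT point has index $1\le m<r-\Gamma$. Hence all KKT points are optimal if $\Gamma\ge r-1$. Conversely, fix the SINR targets and a rank $r\le\min(K,N_t)$. Every integer $1\le m<r-\Gamma$ occurs as an index for some channel of rank $r$ and some $\sigma_k,\delta_k,e_k$.

*Proof:* By (4), $M_{kk}>0$ and
$$M_{kk}^2/(M^2)_{kk}=S_k/(S_k+I_k)>\gamma_k/(1+\gamma_k).$$
Lemmas 2 and 5 give $r-m>\Gamma$.

Conversely, since $\Gamma<r-m<K$, there is a projector $\Pi$ of rank $r-m$ with $\Pi_{kk}>\gamma_k/(1+\gamma_k)$. Take a projector $\Pi'$ of rank $m$ with $\Pi\Pi'=0$, and let $A=\Pi-\eta\Pi'$. As $\eta\downarrow0$, we have $S_k/(S_k+I_k)\to\Pi_{kk}$. Apply Lemma 6 with $\eta$ small and $u>1/\eta$. ■

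*Remark 2:* If all $\gamma_k\ge1$, as assumed in [2], then $\Gamma\ge r-1$ whenever $K\ge2(r-1)$. This includes the two-antenna case of [2].

### C. How Much Power Can a KKT Point Waste?

*Proposition 4:* If $\gamma_k\ge\gamma>1$ for all $k$, every KKT point satisfies
$$\|V\|^2\le\Big(\frac{\gamma+1}{\gamma-1}\Big)^2P^*.\tag{10}$$
Over all KKT points of all instances with common target $\gamma$, of any size, the supremum of $\|V\|^2/P^*$ equals this factor if $\gamma>1$ and is infinite if $0<\gamma\le1$.

*Proof:* Let $\chi=(\gamma-1)/(\gamma+1)$. Let primes refer to an optimal solution, with phases chosen so that $\overline{a'_{kk}}a_{kk}>0$. Expanding $\sum_kv_k'^HY_kv_k=0$ and applying Cauchy–Schwarz to the interference terms gives
$$\operatorname{Re}\operatorname{Tr}(V'^HV)\ge\sum_k\lambda_k\Big(\frac{\sqrt{S_kS_k'}}{\gamma_k}-\sqrt{I_kI_k'}\Big)+\sum_k\mu_k\Big(\sqrt{S_kS_k'}-\sqrt{I_kI_k'}\Big).$$
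By the SINR constraints and Cauchy–Schwarz, the first bracket is at least $\sigma_k^2+\delta_k^2/\sqrt{\rho_k\rho_k'}$.

For the second bracket, put $E_k=S_k+I_k+\sigma_k^2$. Every feasible point has $S_k\ge\gamma E_k/(1+\gamma)$ and $I_k\le E_k/(1+\gamma)$. So this bracket is at least
$$\chi\sqrt{E_kE_k'}\ge\frac{\chi e_k^2}{\sqrt{(1-\rho_k)(1-\rho_k')}}.$$

Let $\xi_k$ be the common value of the two fractions in (3). We obtain
$$\|V'\|\|V\|\ge\sum_k\lambda_k\sigma_k^2+\chi\sum_k\xi_k\Big[\rho_k\Big(\frac{\rho_k'}{\rho_k}\Big)^{-1/2}+(1-\rho_k)\Big(\frac{1-\rho_k'}{1-\rho_k}\Big)^{-1/2}\Big].$$
The square bracket is at least one, by convexity of $x^{-1/2}$. On the other hand, (2) gives $\|V\|^2=\sum_k(\xi_k+(\lambda_k-\mu_k)\sigma_k^2)$. Thus $\|V'\|\|V\|\ge\chi\|V\|^2$, which proves (10).

For sharpness, let $\gamma>0$ and $\theta_0=\min\{\pi/4,\arctan\gamma^{-1/2}\}$. Choose $0<\varphi<\theta<\theta_0$ with $\sin^2\varphi$ rational. For suitable $K$ there is a $K\times K$ projector $\Pi$ with constant diagonal $\sin^2\varphi$. Define
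$$A_\pm=\frac{\cos(\varphi\pm\theta)}{\cos\varphi}(\mathbf I-\Pi)+\frac{\sin(\varphi\pm\theta)}{\sin\varphi}\,\Pi .$$
Both matrices have diagonal entries $\cos\theta$ and rows of unit norm. So both give $S_k=\cos^2\theta$ and $I_k=\sin^2\theta$, and $S_k>\gamma I_k$.

Apply Lemma 6 to $A_-$, with $u>u_0=\sin\varphi/\sin(\theta-\varphi)$ and $H=G^{1/2}$. Then $H^{-1}A_-$ is a KKT point, and $H^{-1}A_+$ is feasible with the same $\rho$. Their powers are $\operatorname{Tr}(G^{-1}A_-^2)$ and $\operatorname{Tr}(G^{-1}A_+^2)$.

As $u\downarrow u_0$, the matrix $G^{-1}=A_-^{-1}+u\mathbf I$ tends to a positive multiple of $\mathbf I-\Pi$. The ratio of the two powers therefore tends to $\cos^2(\varphi-\theta)/\cos^2(\varphi+\theta)$. Now let $\varphi,\theta\to\theta_0$. The limit is the factor in (10) if $\gamma>1$, and is infinite otherwise. ■

### D. Second-Order Cone Programming Based Algorithm

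Repeatedly solving (5) makes no progress from a KKT point, however poor that point is. The algorithm in Table I therefore adds the reflection $V(\pi)$ of Lemma 4. A feasible start is obtained by solving the conventional SINR problem [1], setting all $\rho_k=1/2$, and scaling up the beamformers.

**TABLE I. Beamforming and Power Splitting With Reflections**

| Step | Operation |
|---|---|
| Input | A feasible pair $(V^0,\rho^0)$. Set $n=0$. |
| 1 | Solve (5) with $W=V^n$. Obtain $(\tilde V^n,\tilde\rho^n)$, and form $B^n$ from the multipliers. |
| 2 | Find a unit eigenvector $y^n$ for the least eigenvalue of $(V^n)^HB^nV^n$. If that eigenvalue is negative, also solve (5) with $W=V^n(\mathbf I-2y^n(y^n)^H)$, provided it is feasible. |
| 3 | Let $(V^{n+1},\rho^{n+1})$ be the solution of least power found in Steps 1–2. Increase $n$ and repeat. |

*Proposition 5:* From any feasible start, and with the subproblems solved exactly, the iterates are feasible and $P_n=\|V^n\|^2$ decreases to $P^*$. The second SOCP is needed only finitely often. There is an instance-dependent $\beta<1$ such that
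$$P_{n+1}-P^*\le\beta(P_n-P^*)\quad\text{for all large }n.$$

*Proof:* Feasibility and monotonicity follow from (5) and Lemma 1. Let $P_n\downarrow\bar P$. The matrix $\tilde V^n$ has least norm in a convex set containing $V^n$, so
$$d_n^2\triangleq\|\tilde V^n-V^n\|^2\le P_n-\|\tilde V^n\|^2\le P_n-P_{n+1}\to0 .\tag{11}$$

Take any subsequence. By compactness, refine it so that $(\tilde V^n,\tilde\rho^n)$ tends to a feasible pair $(\bar V,\bar\rho)$ and $y^n\to y$. Then also $V^n\to\bar V$.

Fix a strictly feasible point $(V^\circ,\rho^\circ)$ of (5) for $W=\bar V$. For $W=V^n$ and large $n$, its slacks exceed some $c>0$. Lagrange duality then gives $c\sum_k(\lambda_k^n+\mu_k^n)\le\|V^\circ\|^2$. We may thus refine the subsequence again so that the multipliers converge. Passing to the limit in the KKT conditions of (5) shows that $(\bar V,\bar\rho)$ is a KKT point of (1) with the limiting multipliers.

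Suppose its index is positive. Then $y$ is an eigenvector of its matrix $M$ with negative eigenvalue, and the reflection is tried for all large $n$ in the subsequence. Lemmas 1 and 4 give
$$\bar P\le\limsup\Phi\big(V^n(\mathbf I-2y^n(y^n)^H)\big)\le\Phi(\bar V(\pi))<\bar P,$$
a contradiction. Hence the index is zero and $\bar P=P^*$. Since the original subsequence was arbitrary, the multipliers are bounded and $B^n\succ0$ for all large $n$. From then on, $V^{n+1}=\tilde V^n$.

For such $n$, write $(V,\rho)=(V^{n+1},\rho^{n+1})$, $\varepsilon=P_{n+1}-P^*$ and $d=d_n$. Form $L$, $Y_k$ and $\psi_k$ with the multipliers of Step 1. The KKT conditions of (5) give
$$Y_kv_k=O(d),\qquad\psi_k'(\rho_k)=0,\qquad\lambda_kf_k+\mu_kg_k=O(d^2).$$
Choose an optimum $(V^*,\rho^*)$ satisfying (6). Since $L(V^*,\rho^*)\le P^*$ and $\psi_k(\rho_k)\le\psi_k(\rho_k^*)$, (2) yields
$$\varepsilon\le\sum_k\big(v_k^HY_kv_k-v_k^{*H}Y_kv_k^*\big)+O(d^2).$$

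Because $|h_k^Hv_k|^2\ge\gamma_k\delta_k^2$, we can write $v_k^*=\tau_kv_k+z_k$ with $h_k^Hz_k=0$, $\tau_k=1+O(\sqrt\varepsilon)$ and $z_k=O(\sqrt\varepsilon)$. Now $z_k^HY_kz_k=z_k^HB^nz_k\ge0$. The $k$th summand is therefore at most
$$(1-|\tau_k|^2)v_k^HY_kv_k-2\operatorname{Re}(\tau_kz_k^HY_kv_k)=O(d\sqrt\varepsilon).$$
Thus $\varepsilon=O(d\sqrt\varepsilon+d^2)$, so $\varepsilon\le C'd^2$ for a constant $C'$. By (11), the claim holds with $\beta=C'/(1+C')$. ■

*Remark 3:* If $\Omega\le1$ or $\Gamma\ge r-1$, every KKT point has index zero. The same proof then gives global and eventually linear convergence without Step 2.

## IV. Numerical Examples

We first give an exact suboptimal KKT point. Let $K=N_t=3$, let $\mathbf E$ be the all-ones matrix, and set
$$H=(37\mathbf I-12\mathbf E)^{-1/2},\quad\gamma_k=1,\quad\sigma_k^2=\tfrac12,\quad\delta_k^2=\tfrac1{506},\quad e_k^2=\tfrac{4410}{253}.$$
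Take $V=H^{-1}(5\mathbf I-2\mathbf E)$, $\rho_k=1/253$, $\lambda_k=5$ and $\mu_k=36$. Then $S_k=9$, $I_k=8$, all constraints are active, and (3) holds. The power is $1851$.

The beamformers $H^{-1}(\mathbf I+2\mathbf E)$ give the same $S_k$ and $I_k$ with power $123$. The KKT point thus uses more than fifteen times the optimal power. The reflection of Lemma 4 changes $(S_k,I_k)$ to $(121/9,\,32/9)$ at no cost, after which (5) lowers the power.

Next, take the receiver parameters simulated in [2], namely $\sigma_k^2=\delta_k^2=-10$ dBm and $e_k^2=0$ dBm. By Remark 1, $\omega_k=0$ when $\gamma_k\ge(9+\sqrt{10})/(2+\sqrt{10})\approx2.36$. At $\gamma_k=1$ the parameter condition of [2] fails, but numerical evaluation of (7) gives $\omega_k\approx0.044$. With this value, Proposition 2 excludes suboptimal KKT points on every channel for up to 22 users.

## V. Conclusion

For single-cell MISO SWIPT power minimization with known channels and positive parameters, we have shown that every local minimum is global. Every suboptimal KKT point is a saddle that can be left by mixing the beams. We obtained two conditions excluding such points, each sharp in the sense stated, together with their exact worst-case power loss and a globally convergent SOCP algorithm. For $N_t<K$ both conditions remain sufficient. An exact criterion in that case, with all receiver parameters prescribed, is left open.
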